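\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{On list prototypes for fixed-template CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The problem $\CSP(\bGamma)$ asks for a homomorphism from an input structure to a fixed finite template $\bGamma$. Takhanov proved that it is solvable in polynomial time, for every $\bGamma$, if the input comes with a \emph{prototype}. This is an assignment of algebras from a fixed collection of tractable algebras to the variables that makes every constraint a subalgebra. By recent results of Zhuk and Bodirsky, an unknown prototype is enough to decide satisfiability, and to find a solution if the algebras are idempotent. Without idempotence the search problem is NP-hard in general.

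We prove that a solution can be found in polynomial time if every variable comes only with a list containing its algebra, provided that every nonempty subfamily of each list has a unique core. For \emph{reduced} algebras, whose operations take only idempotent values, this is exact: any other list makes the search NP-hard for some template. As a consequence, the idempotence of an unknown Siggers polymorphism can be relaxed to $s(x,x,x,x)\le x$, and we determine all semigroups of diagonals that may be allowed. The algorithm extends to valued templates. Finally, for algebras that need not be reduced, we show that search with an unknown prototype represents every finite promise CSP in its search form.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the \emph{constraint satisfaction problem (CSP)} consists of variables and constraints on them. Solving it amounts to finding a homomorphism $\bR\to\bGamma$ between two finite relational structures. When $\bGamma$ is fixed, it is called a template and the problem is denoted by $\CSP(\bGamma)$. Feder and Vardi~\cite{FV} conjectured that each such problem is in P or NP-hard. The algebraic approach~\cite{Jeavons,BJK} related the question to the polymorphisms of $\bGamma$, and Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} settled it. The problem is tractable if $\bGamma$ has a polymorphism satisfying the Siggers identity, and NP-hard otherwise.

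A particular instance may have symmetries that its template lacks, because a different operation may be used at each variable. Green and Cohen~\cite{GC} exploited this for instances that become max-closed after the domain of each variable is permuted. Takhanov~\cite{Takhanov} developed the idea for an arbitrary finite collection $\cB$ of similar algebras on the domain $D$ of $\bGamma$. The assignments of algebras to variables under which all constraints are subalgebras are the homomorphisms from $\bR$ to a new template $\bGamma^\cB$. We call them \emph{prototypes}. The main theorem of~\cite{Takhanov} says that if the algebras in $\cB$ are tractable and a prototype is part of the input, then $\CSP(\bGamma)$ is solvable in polynomial time.

\paragraph{\bf Motivation.}
Finding a prototype can be NP-hard, already in the setting of~\cite{GC}. So one would like to use its existence without seeing it. The best known results of this kind come from Zhuk's universal algorithm~\cite{ZhukUniversal} and its refinement by Bodirsky~\cite[Theorem~1.5]{Bodirsky}. In our terms they give the following for a tractable collection $\cB$. If a prototype exists, satisfiability can be \emph{decided} in polynomial time. If, in addition, all algebras in $\cB$ are idempotent, a solution can be \emph{found}.

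Idempotence cannot simply be dropped~\cite[Remark~1.6]{Bodirsky}: if $\cB$ contains all constant algebras, then every satisfiable instance has a prototype. Chen and Larose~\cite{CL} had proved the related fact that detecting a non-idempotent Siggers polymorphism of a template is NP-complete. Thus search is known to be easy in two extreme situations. In one, the algebras are arbitrary tractable ones but are given. In the other, they are unknown but idempotent. We ask how much must be known about a prototype in general.

\paragraph{\bf Our results.}
Let every variable $v$ come with a list $L_v\subseteq\cB$ of candidates for its algebra. A \emph{core} of a family of algebras on $D$ is a minimal image of a unary operation composed from their operations. We call a list \emph{coherent} if each of its nonempty subfamilies has exactly one core. Our main result is that, for a fixed template and a fixed tractable collection, coherent lists suffice to find a solution in polynomial time (Theorem~\ref{thm:main}). Both situations above are special cases.

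The condition is exact for \emph{reduced} algebras, in which every value of a basic operation is an idempotent element. A collection of reduced algebras allows polynomial-time search with an unknown prototype for all templates if it is tractable and coherent. Otherwise the search is NP-hard for some template (Theorem~\ref{thm:dich}). Any prototype over a tractable collection can be converted, variable by variable, into one over reduced algebras. We draw two consequences.
\begin{itemize}
\item Suppose the instance has an unknown multi-sorted Siggers polymorphism whose diagonals $x\mapsto s_v(x,x,x,x)$ lie in a fixed semigroup $M\subseteq D^D$. Search is tractable for all templates if distinct retractions in $M$ have distinct kernels, and NP-hard for some template otherwise (Corollary~\ref{cor:semigroup}). The previously known case is $M=\{\mathrm{id}\}$.
\item For $|D|=d$, the algebra at each variable can be replaced by a hint of $\frac{\log_2 3}{3}\,d+O(\log d)$ bits. Among encodings that treat each variable separately and work for all templates, the leading constant is optimal unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:hint}).
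\end{itemize}

A valued counterpart of $\bGamma^\cB$ was asked for in~\cite{Takhanov}. We define valued prototypes and show that, if one exists within given coherent lists of tractable algebras, then an optimal assignment can be found in polynomial time (Theorem~\ref{thm:valued}). Lastly, we explain why our dichotomy is restricted to reduced algebras. Extending it to all tractable collections would classify the search versions of all finite promise CSPs (Theorem~\ref{thm:pcsp}).

The template is fixed throughout, so the arities of constraints are bounded, and our constants are very large. In the idempotent case the algorithm of~\cite{Bodirsky} is faster and also allows unbounded arities.

\paragraph{\bf Organization.}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:construction} introduces coherent lists and an algebra whose elements are Siggers operations. Section~\ref{sec:main} contains the algorithm, the matching hardness result and the two corollaries. Sections~\ref{sec:valued} and~\ref{sec:pcsp} treat valued templates and promise CSPs; their proofs are in the Appendix.

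\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and apply maps to tuples componentwise. A template is a finite structure $\bGamma=(D,\varrho_1,\dots,\varrho_l)$. An input $\bR=(V,r_1,\dots,r_l)$ is viewed as the set of constraints $C=(\bv,\varrho_i)$ with $\bv\in r_i$. The problem $\CSP(\bGamma)$ is to find a homomorphism $\bR\to\bGamma$, called a solution, or to report that there is none.

A \emph{retraction} is a map $e:D\to D$ with $e\circ e=e$. The \emph{kernel} of a map is the partition of $D$ into the preimages of its values. We put $q=|D|!$, so that $g^q$ is a retraction for every $g:D\to D$.

\subsection{Algebras and multi-sorted CSPs}

A \emph{collection} is a nonempty set of algebras on $D$ in a common finite signature $o_1,\dots,o_k$, where $k\ge1$ and all arities are positive. An element $a$ is \emph{idempotent} in $\bbA$ if $o_i^\bbA(a,\dots,a)=a$ for all $i$. An algebra is idempotent if all its elements are. The \emph{diagonal} of an operation $f$ is the map $x\mapsto f(x,\dots,x)$.

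An operation of arity at least 2 is \emph{cyclic} if it is invariant under the cyclic shift $\tau$ of its arguments. A \emph{Siggers} operation is one that satisfies
$$s(x,y,z,x)=s(y,x,y,z).$$
Neither notion includes idempotence. A finite algebra has a Siggers term if and only if it has a cyclic term, and then it has cyclic terms of all prime arities exceeding its size~\cite{Siggers,KMM,BKcyclic,BKW}. We call such an algebra \emph{tractable}, and a collection tractable if all its members are. If $\mathrm{P}\ne\mathrm{NP}$, this agrees with the definition in~\cite{Takhanov}. If a finite algebra is not tractable, then $\CSP(\bGamma)$ is NP-hard for some template whose relations are subuniverses of its powers~\cite{BJK,BKW}.

\begin{lemma}\label{lem:common}
A tractable collection has a term that is cyclic in all its members, and a term that is Siggers in all its members.
\end{lemma}
\begin{proof}
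Fix a prime $p>|D|$. Let a $p$-ary term $c$ be cyclic in some of the members, and let a $p$-ary term $c'$ be cyclic in one more. Then $c'(c(\bx),c(\tau\bx),\dots,c(\tau^{p-1}\bx))$ is cyclic in all of these. By induction the product of all members has a cyclic term, and hence a Siggers term. \qed
\end{proof}

A \emph{multi-sorted instance} $J$ has a domain $X_v$ for each variable $v$. Each of its constraints $C$ has a scope $(v_1,\dots,v_m)$ and a relation $P_C\subseteq X_{v_1}\times\dots\times X_{v_m}$. We obtain $J[v=a]$ by replacing $X_v$ with $\{a\}$ and restricting the relations accordingly.

A \emph{Taylor term} is an idempotent term $t$ satisfying a system of identities $t(\dots)=t(\dots)$, with variables as arguments, that no projection satisfies. We use the dichotomy theorem in the following form.

\begin{proposition}[\cite{Bulatov,Zhuk}, see also~\cite{BJ,Bodirsky}]\label{prop:bz}
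Fix a finite set of finite idempotent algebras with a common Taylor term, and a bound on arities. Consider multi-sorted instances whose domains are among these algebras and whose relations are subuniverses of the corresponding products. A solution of such an instance can be found, or its absence established, in polynomial time.
\end{proposition}

\subsection{Prototypes}

A tuple $(f_1,\dots,f_m)$ of $n$-ary operations \emph{preserves} $\varrho\subseteq D^m$ if, for every $n\times m$ matrix with rows in $\varrho$, applying $f_j$ to the $j$th column for each $j$ gives a tuple in $\varrho$.

\begin{definition}[\cite{Takhanov}]
For a collection $\cB$ and $\varrho\subseteq D^m$, let $\varrho^\cB$ be the set of all $(\bbA_1,\dots,\bbA_m)\in\cB^m$ such that $(o_i^{\bbA_1},\dots,o_i^{\bbA_m})$ preserves $\varrho$ for every $i\in[k]$. Put $\bGamma^\cB=(\cB,\varrho_1^\cB,\dots,\varrho_l^\cB)$. A \emph{prototype} of $\bR$ over $\cB$ is a homomorphism $\chi:\bR\to\bGamma^\cB$.
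\end{definition}

For a term $t$, the operations $t^{\chi(v)}$, $v\in V$, preserve every constraint. In other words, they form a multi-sorted polymorphism of the lifted language of~\cite{KRT}.

\begin{definition}
A prototype $\chi$ \emph{respects} lists $L_v\subseteq\cB$, $v\in V$, if $\chi(v)\in L_v$ for all $v$. We write $\CSP^-_\cB(\bGamma)$ for the search problem $\CSP(\bGamma)$ restricted to inputs that have a prototype over $\cB$. The prototype is not given, and nothing is required on other inputs.
\end{definition}

We call $\CSP^-_\cB(\bGamma)$ NP-hard if any oracle solving it allows one to decide an NP-complete problem in polynomial time.

\section{The construction}\label{sec:construction}

Let $S$ be a nonempty subset of a collection $\cB$. Denote by $M(S)$ the set of unary operations in the clone generated by the basic operations of all members of $S$.

\begin{definition}
A \emph{core} of $S$ is an inclusion-minimal set of the form $g(D)$ with $g\in M(S)$. If $S$ has exactly one core, we denote it by $U_S$. A list $L\subseteq\cB$ is \emph{coherent} if every nonempty $S\subseteq L$ has exactly one core.
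\end{definition}

If the core is unique and $g\in M(S)$, then $g(U_S)$ is the image of a member of $M(S)$, so it contains $U_S$. Comparing sizes, we get
\begin{equation}\label{eq:perm}
g(U_S)=U_S\qquad\text{for all } g\in M(S).
\end{equation}

\begin{definition}
An algebra is \emph{reduced} if every value of each of its basic operations is an idempotent element.
\end{definition}

\begin{lemma}\label{lem:criterion}
Suppose that every nonempty common subuniverse of the members of $S$ contains an element that is idempotent in all of them. Then $S$ has a unique core. If the members of $S$ are reduced, the converse also holds.
\end{lemma}
\begin{proof}
Let $E$ be the set of common idempotent elements. Every $g\in M(S)$ fixes $E$ pointwise, so $E\subseteq g(D)$. Choose $g\in M(S)$ with $g^{-1}(E)$ as large as possible, and suppose that $g(a)\notin E$. The set $\{g'(g(a))\mid g'\in M(S)\}$ is a common subuniverse, so $g'(g(a))\in E$ for some $g'$. Then $g'\circ g$ contradicts the choice of $g$. Hence $g(D)=E$, and $E$ is the only core.

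Conversely, let $U_S=g(D)$ be the only core, and let $\bbA\in S$ be reduced. By~\eqref{eq:perm}, applied to the diagonal of $o_1^\bbA$, every element of $U_S$ is a value of $o_1^\bbA$. It is therefore idempotent in $\bbA$. Finally, a common subuniverse that contains $w$ also contains $g(w)\in U_S$. \qed
\end{proof}

For nonempty $U\subseteq D$, let $\cK_U$ be the set of Siggers operations $s$ on $D$ such that all values of $s$ lie in $U$ and $s(a,a,a,a)=a$ for $a\in U$. Let $\cK$ be the union of the sets $\cK_U$. Identifying $s$ with $(D,s)$, we regard $\cK$ as a tractable collection of reduced algebras. Its members are a normalized form of the Siggers pairs of~\cite{Takhanov,TakhanovHybrid}.

If $s$ is any Siggers operation and $\delta$ is its diagonal, put
\begin{equation}\label{eq:norm}
s^\circ=\delta^{2q-1}\circ s .
\end{equation}
This is a Siggers operation with diagonal $\delta^q$ and with values in $\delta^q(D)$, so $s^\circ\in\cK_{\delta^q(D)}$. Note that~\eqref{eq:norm} is a term in $s$. Together with Lemma~\ref{lem:common}, it converts any prototype over a tractable collection into a prototype over $\cK$.

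We also need to combine several prototypes. An \emph{$n$-mixed term} is a term in $n$ disjoint copies of the signature. For $\alpha=(\bbA_1,\dots,\bbA_n)\in\cB^n$, let $t^\alpha$ be the operation obtained from $t$ by interpreting the $i$th copy in $\bbA_i$. Induction on $t$ gives the following property:
\begin{quote}
$(*)$\quad If all rows of an $n\times m$ matrix with columns $\alpha_1,\dots,\alpha_m$ lie in $\varrho^\cB$, then $(t^{\alpha_1},\dots,t^{\alpha_m})$ preserves $\varrho$.
\end{quote}

\begin{lemma}\label{lem:kappa}
Let $\cB$ be tractable and $n\ge1$. There is a 4-ary $n$-mixed term $\kappa$ with the following property. Whenever the set $S$ of entries of $\alpha\in\cB^n$ has a unique core, $\kappa^\alpha\in\cK_{U_S}$.
\end{lemma}
\begin{proof}
For each such $\alpha$ choose a unary $n$-mixed term whose interpretation under $\alpha$ has image $U_S$. Let $u$ be the composition of all the chosen terms, in any order. For each such $\alpha$, the map $u^\alpha$ is a composition of members of $M(S)$, one of which has image $U_S$. By~\eqref{eq:perm}, $u^\alpha(D)=U_S$.

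Let $s$ be a common Siggers term of $\cB$, written in the first copy of the signature. Then $(u\circ s)^\alpha$ is a Siggers operation with values in $U_S$. By~\eqref{eq:perm}, its diagonal permutes $U_S$. So $\kappa=(u\circ s)^\circ$ is as required. \qed
\end{proof}

Next we turn $\cK_U$ into an algebra, using the superposition
$$T(s_0,s_1,s_2,s_3,s_4)(\bx)=s_0\big(s_1(\bx),s_2(\bx),s_3(\bx),s_4(\bx)\big).$$
Superposition was used in~\cite{Takhanov} to obtain polymorphisms of $\bGamma^\cB$ for particular idempotent collections. The point for us is that it is itself a Taylor operation.

\begin{lemma}\label{lem:menger}
Each set $\cK_U$ is closed under $T$, and $(\cK_U,T)$ satisfies
\begin{equation}\label{eq:T}
T(x,y,y,y,y)=y,\qquad T(w,x,y,z,x)=T(w,y,x,y,z).
\end{equation}
For every $\varrho\subseteq D^m$, the set $\varrho^\cK\cap(\cK_{U_1}\times\dots\times\cK_{U_m})$ is a subuniverse of the product of the algebras $(\cK_{U_j},T)$.
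\end{lemma}
\begin{proof}
The superposition takes values in $U$ and is idempotent on $U$. It satisfies the Siggers identity because $s_1,\dots,s_4$ do. The first identity in~\eqref{eq:T} holds because $s_0$ is idempotent on $U$, which contains all values of the other arguments. The second holds because $s_0$ is Siggers. Lastly, a superposition of tuples of operations that preserve $\varrho$ also preserves $\varrho$. \qed
\end{proof}

Any operation satisfying~\eqref{eq:T} is a Taylor operation. Indeed, it is idempotent, the identity $T(x,y,y,y,y)=T(y,y,y,y,y)$ excludes the first projection, and the second identity excludes the other four.

\begin{remark}
Let $\cB_{\rm com}$ consist of all commutative idempotent binary operations on $D$. Superposition on $\cB_{\rm com}$ is a polymorphism of $\bGamma^{\cB_{\rm com}}$ with $T(x,y,y)=y$ and $T(x,y,z)=T(x,z,y)$, so it is a Taylor polymorphism. Hence $\CSP(\bGamma^{\cB_{\rm com}})$ is always tractable. This was conjectured in~\cite{Takhanov} and verified there for $|D|\le5$. It can also be deduced from~\cite{Bodirsky} by the method of~\cite{CL}.
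\end{remark}

\subsection{Example: decreasing diagonals}

Fix a linear order on $D$ and let
$$\cB_\le=\{(D,s)\mid s\text{ is Siggers and } s(x,x,x,x)\le x\text{ for all }x\}.$$
The least element of a nonempty common subuniverse of some members of $\cB_\le$ is idempotent in each of them. By Lemma~\ref{lem:criterion}, the whole collection is coherent. It contains all idempotent Siggers operations, a constant operation, and operations whose diagonal is any prescribed decreasing retraction.

The usual passage from decision to search, by fixing one variable at a time, is not available here. Let $D=\{0,1\}$, and let $\varrho$ consist of $(0,0,0,0)$ and all tuples $(1,x,y,z)$ in which $x,y,z$ are not all equal. Every instance has the prototype that assigns the constant $0$ to all variables. Nevertheless, it is NP-complete to decide whether a given variable takes the value $1$ in some solution.

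\section{The complexity of CSPs with list prototypes}\label{sec:main}

Our algorithm does not look for a prototype over $\cB$. It prunes the lists with a relaxation, takes the cores of the remaining lists, and constructs a new prototype over $\cK$ with these cores.

\subsection{A relaxation}

Let $\cV$ be the variety generated by all algebras $(Y,T)$ that satisfy~\eqref{eq:T} and have at most $|D|^{|D|^4}$ elements. It contains every $(\cK_U,T)$. For $s\in\cK_U$, it also contains the algebra
\begin{equation}\label{eq:Us}
(U,T_s),\qquad T_s(x_0,x_1,x_2,x_3,x_4)=s(x_1,x_2,x_3,x_4).
\end{equation}
The variety is generated by finitely many finite algebras. Hence its free algebra $F(X)$ on a finite set $X$ is finite. We regard $X$ as a subset of $F(X)$.

For a multi-sorted instance $J$, let $F(J)$ be the instance with the same variables and scopes and with domains $F(X_v)$. The relation of $C$ in $F(J)$ is the subuniverse of $F(X_{v_1})\times\dots\times F(X_{v_m})$ generated by $P_C$. This is a multi-sorted form of the free structure construction of~\cite{BBKO}. Every solution of $J$ is a solution of $F(J)$. If the domain sizes and arities of $J$ are bounded, then $F(J)$ can be built and solved in polynomial time by Proposition~\ref{prop:bz}.

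\begin{lemma}\label{lem:round}
Let $J_1,\dots,J_n,J'$ be multi-sorted instances with the same variables and scopes. Let $J_i$ have domains $X^i_v$ and relations $P^i_C$, and let every $F(J_i)$ have a solution. Let the domains $Y_v$ of $J'$ be algebras in $\cV$, and let its relations $Q_C$ be subuniverses. Suppose there are maps
$$g_v:X^1_v\times\dots\times X^n_v\to Y_v$$
which, applied componentwise, send $P^1_C\times\dots\times P^n_C$ into $Q_C$ for every $C$. Then $J'$ has a solution.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$ the elements $g_v$ form a solution. Let $n\ge1$, and let $(y_v)$ be a solution of $F(J_n)$. For $\beta\in X^1_v\times\dots\times X^{n-1}_v$, the map $a\mapsto g_v(\beta,a)$ extends to a homomorphism $\phi_{v,\beta}:F(X^n_v)\to Y_v$. Put
$$g'_v(\beta)=\phi_{v,\beta}(y_v).$$

Consider a constraint $C$ with scope $(v_1,\dots,v_m)$ and tuples $\bp^i\in P^i_C$ for $i<n$. Let $\beta_j=(p^1_j,\dots,p^{n-1}_j)$. By assumption, the homomorphism $\phi_{v_1,\beta_1}\times\dots\times\phi_{v_m,\beta_m}$ maps $P^n_C$ into $Q_C$. As $Q_C$ is a subuniverse, it also maps the subuniverse generated by $P^n_C$ into $Q_C$. The latter subuniverse contains $(y_{v_1},\dots,y_{v_m})$, so
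$$\big(g'_{v_1}(\beta_1),\dots,g'_{v_m}(\beta_m)\big)\in Q_C.$$
Thus the maps $g'_v$ satisfy the hypothesis for $J_1,\dots,J_{n-1}$. \qed
\end{proof}

\subsection{Conditions for tractability}

\begin{theorem}\label{thm:main}
Fix a tractable collection $\cB$ and a template $\bGamma$ on $D$. There is a polynomial-time algorithm that, given $\bR$ and coherent lists $L_v\subseteq\cB$, does one of the following.
\begin{enumerate}
\item[(a)] It correctly reports that no prototype of $\bR$ respects the lists.
\item[(b)] It finds a prototype of $\bR$ over $\cK$, and then finds a homomorphism $\bR\to\bGamma$ or correctly reports that there is none.
\end{enumerate}
In particular, if $\cB$ is tractable and coherent, then $\CSP^-_\cB(\bGamma)$ is solvable in polynomial time for every $\bGamma$.
\end{theorem}

The proof combines one relaxed solution for each way of fixing a variable. This idea comes from the analysis of singleton algorithms~\cite{CDG,ZhukSingleton}. Here it is applied to algebras rather than to values.

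\begin{proof}
For sets $S_v\subseteq\cB$, let $J(S)$ be the multi-sorted instance with domains $S_v$ that has, for each constraint $((v_1,\dots,v_m),\varrho)$ of $\bR$, the relation $\varrho^\cB\cap(S_{v_1}\times\dots\times S_{v_m})$ on the same scope. The algorithm has three steps.

\paragraph{Step 1: pruning.}
Start with $S_v=L_v$. While there are $v$ and $\bbA\in S_v$ such that $F(J(S)[v=\bbA])$ has no solution, delete $\bbA$ from $S_v$. This takes polynomially many tests, each done in polynomial time.

If $\chi$ is a prototype with $\chi(v)\in S_v$ for all $v$, then $\chi$ solves $J(S)[v=\chi(v)]$, so $\chi(v)$ is never deleted. Hence we may report (a) if some $S_v$ becomes empty. Otherwise, by coherence, each final set $S_v$ has a unique core $U_v$.

\paragraph{Step 2: a new prototype.}
Let $J'$ have domains $(\cK_{U_v},T)$ and, for each constraint $((v_1,\dots,v_m),\varrho)$ of $\bR$, the relation $\varrho^\cK\cap(\cK_{U_{v_1}}\times\dots\times\cK_{U_{v_m}})$. By Lemma~\ref{lem:menger} and Proposition~\ref{prop:bz}, we can solve $J'$ in polynomial time. We claim that it has a solution.

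Enumerate all pairs $(v,\bbA)$ with $\bbA\in S_v$ as $(w_1,\bbA_1),\dots,(w_n,\bbA_n)$. Put $J_i=J(S)[w_i=\bbA_i]$, and denote its domains by $X^i_v$. Since Step~1 has stopped, every $F(J_i)$ has a solution.

Let $\alpha\in X^1_v\times\dots\times X^n_v$. All entries of $\alpha$ lie in $S_v$. Conversely, every $\bbA\in S_v$ occurs in $\alpha$, at the position $i$ with $(w_i,\bbA_i)=(v,\bbA)$. So the set of entries of $\alpha$ is exactly $S_v$. With $\kappa$ from Lemma~\ref{lem:kappa}, we may therefore define
$$g_v:X^1_v\times\dots\times X^n_v\to\cK_{U_v},\qquad g_v(\alpha)=\kappa^\alpha.$$
By $(*)$, these maps satisfy the hypothesis of Lemma~\ref{lem:round}, which proves the claim. The term $\kappa$ is used only in this argument and is never computed.

A solution $(s_v)$ of $J'$ is a prototype over $\cK$.

\paragraph{Step 3: a solution.}
It remains to solve an instance with a known prototype, as in~\cite{Takhanov}. The diagonals of the operations $s_v$ turn any solution of $\bR$ into one with $h(v)\in U_v$ for all $v$. So we may restrict the domain of each $v$ to $U_v$. The restricted relations are subuniverses of products of the algebras $(U_v,T_{s_v})$ from~\eqref{eq:Us}, and Proposition~\ref{prop:bz} applies. \qed
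\end{proof}

\begin{remark}
By Lemma~\ref{lem:criterion}, a list consisting of one reduced algebra is coherent. After the conversion~\eqref{eq:norm}, the main theorem of~\cite{Takhanov} is thus the case of one-element lists. Any list of idempotent algebras is coherent too, with core $D$. This case is the search result of~\cite{Bodirsky} for fixed templates.
\end{remark}

\subsection{Hardness of incoherent lists}

\begin{theorem}\label{thm:dich}
Let $\cB$ be a collection of reduced algebras. If $\cB$ is tractable and coherent, then $\CSP^-_\cB(\bGamma)$ is solvable in polynomial time for every $\bGamma$. Otherwise it is NP-hard for some $\bGamma$.
\end{theorem}

We use the following form of the PCP and parallel repetition theorems~\cite{ALMSS,Raz}. A \emph{label cover} instance over $[n]$ is a bipartite graph with a map $\pi:[n]\to[n]$ on each edge $(u,v)$. A labelling $\ell$ satisfies this edge if $\pi(\ell(u))=\ell(v)$. For every $\varepsilon>0$ there is $n$ for which it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than an $\varepsilon$ fraction of the edges. Our decoding by small sets of labels follows a standard pattern~\cite{AGH,BBKO}.

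\begin{proof}
The first claim is part of Theorem~\ref{thm:main}. Suppose some $\bbA\in\cB$ is not tractable, and take an NP-hard template whose relations are subuniverses of powers of $\bbA$. Every input then has the prototype that is constantly $\bbA$, and we are done.

Now suppose that $\cB$ is not coherent. Let $E_\bbA$ be the set of idempotent elements of $\bbA$. By Lemma~\ref{lem:criterion}, some nonempty $S\subseteq\cB$ has a nonempty common subuniverse $W$ with
$$W\cap\bigcap_{\bbA\in S}E_\bbA=\emptyset.$$
Take $n$ for label cover with $\varepsilon=1/|S|$. For $G:S^n\to W$ put
$$Z(G)=\{i\in[n]\mid G(\alpha)\in E_{\alpha(i)}\text{ for all }\alpha\in S^n\}.$$
Then $|Z(G)|<|S|$. Otherwise some $\alpha$ would map $Z(G)$ onto $S$, and $G(\alpha)\in W$ would be a common idempotent element.

Let $\varrho$ be the set of all $G:S^n\to W$ with $Z(G)\ne\emptyset$, viewed as a relation on $D$ with coordinates indexed by $S^n$. Let $\bGamma=(D,\varrho,=)$. Fix $i\in[n]$ and a symbol $o$. Apply $o^{\alpha(i)}$ at each coordinate $\alpha$ to arbitrary tuples from $W^{S^n}$. Since the algebras are reduced, the result $G$ has $i\in Z(G)$. Hence
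\begin{equation}\label{eq:dict}
(\alpha(i))_{\alpha\in S^n}\in\varrho^\cB\qquad\text{for every }i\in[n].
\end{equation}

Given a label cover instance, introduce a variable $(u,\alpha)$ for each vertex $u$ and each $\alpha\in S^n$. For each $u$, require the tuple $((u,\alpha))_\alpha$ to lie in $\varrho$. For each edge $(u,v)$ with map $\pi$ and each $\beta\in S^n$, require $(v,\beta)=(u,\beta\circ\pi)$.

Suppose that $\ell$ satisfies all edges. Then $\chi(u,\alpha)=\alpha(\ell(u))$ assigns the same algebra to both sides of every equality. By~\eqref{eq:dict}, it is a prototype. Moreover, for any fixed $w\in W$, the assignment $(u,\alpha)\mapsto o_1^{\chi(u,\alpha)}(w,\dots,w)$ is a solution.

Conversely, a solution gives tuples $G_u\in\varrho$ with $G_v(\beta)=G_u(\beta\circ\pi)$ on every edge. It follows that $\pi(Z(G_u))\subseteq Z(G_v)$. Label each vertex $u$ by a uniformly random element of $Z(G_u)$, independently. Each edge is then satisfied with probability $1/|Z(G_v)|>\varepsilon$.

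So we can distinguish the two cases of label cover by calling the oracle and checking whether its output is a solution. \qed
\end{proof}

\subsection{Prescribed diagonals and short hints}

Both corollaries use one incoherent pair. Let $e\ne f$ be retractions with the same kernel, and fix a linear order on $D$. The 4-ary operations $e\circ\min$ and $f\circ\min$ belong to $\cK$. Choose $a$ with $e(a)\ne f(a)$. The set $W=\{e(a),f(a)\}$ lies in one class of the kernel, so on $W$ the two operations are different constants from $W$. By Lemma~\ref{lem:criterion},
\begin{equation}\label{eq:pair}
\{e\circ\min,\ f\circ\min\}\ \text{ is not coherent.}
\end{equation}

\begin{corollary}\label{cor:semigroup}
Let $M\subseteq D^D$ be nonempty and closed under composition. Let $\cB_M$ consist of all algebras $(D,s)$ in which $s$ is a Siggers operation with diagonal in $M$. If distinct retractions in $M$ have distinct kernels, then $\CSP^-_{\cB_M}(\bGamma)$ is solvable in polynomial time for every $\bGamma$. Otherwise it is NP-hard for some $\bGamma$.
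\end{corollary}
\begin{proof}
Hardness follows from~\eqref{eq:pair} and Theorem~\ref{thm:dich}. For the other part, note that~\eqref{eq:norm} converts a prototype over $\cB_M$ into one over $\cB_M\cap\cK$. By Theorem~\ref{thm:main}, it suffices to show that this collection is coherent. We use a standard argument on finite semigroups.

Let $S\subseteq\cB_M\cap\cK$ be nonempty, and let $N\subseteq M$ be the semigroup generated by the diagonals of its members. Choose $g\in N$ with $|g(D)|$ minimum. Replacing $g$ by $g^q$, we may assume that $g$ is a retraction.

Let $e$ be the diagonal of a member of $S$. The retraction $(e\circ g)^q\in N$ is constant on the classes of the kernel of $g$. By minimality it has the same kernel as $g$, so it equals $g$. Hence $g(D)\subseteq e(D)$, and the elements of $g(D)$ are idempotent in every member of $S$. Each nonempty common subuniverse is closed under $g$, so it meets $g(D)$. Lemma~\ref{lem:criterion} finishes the proof. \qed
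\end{proof}

The tractable case includes the semigroup of decreasing maps, all permutation groups, and all commutative semigroups. For the last of these, note that retractions with the same kernel satisfy $e\circ f=e$ and $f\circ e=f$.

Next we measure how much of a prototype has to be revealed. A map $\lambda:\cK\to[N]$ is a \emph{sufficient hint} if, for every $\bGamma$ on $D$, one can solve $\CSP(\bGamma)$ in polynomial time when given $\bR$ and $\lambda\circ\chi$ for some prototype $\chi$ over $\cK$. By the idempotent case, it is enough to reveal the set $U$ with $\chi(v)\in\cK_U$. This takes $|D|$ bits per variable. Coherent lists do better.

\begin{corollary}\label{cor:hint}
Let $|D|=d\ge2$. There is a sufficient hint with $N\le 3^{d/3}d\ln d+1$. Unless $\mathrm{P}=\mathrm{NP}$, every sufficient hint has $N\ge3^{\lfloor d/3\rfloor}$.
\end{corollary}
\begin{proof}
Consider a retraction $e$ whose kernel has classes of sizes $b_1,\dots,b_t$. It is decreasing for a linear order on $D$ exactly when each class begins with its fixed point. For a uniformly random order this has probability $1/(b_1\cdots b_t)\ge3^{-d/3}$, because $b\le3^{b/3}$ for every positive integer $b$.

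Take $N=\lfloor3^{d/3}d\ln d\rfloor+1$ independent random orders. The probability that $e$ is decreasing for none of them is at most $\exp(-N3^{-d/3})<d^{-d}$. There are at most $d^d$ retractions, so some choice of $N$ orders serves all of them. Let $\lambda(s)$ be the number of an order for which the diagonal of $s$ is decreasing. Each set $\lambda^{-1}(i)$ lies in the collection $\cB_\le$ of the $i$th order, so it is coherent. Now apply Theorem~\ref{thm:main}.

For the lower bound, fix a partition of $D$ that has $\lfloor d/3\rfloor$ classes of size three. At least $3^{\lfloor d/3\rfloor}$ retractions $e$ have this kernel. Suppose two of the operations $e\circ\min$ get the same hint. Then the hint carries no information about prototypes over this pair, and~\eqref{eq:pair} with Theorem~\ref{thm:dich} gives $\mathrm{P}=\mathrm{NP}$. \qed
\end{proof}

\section{Valued templates}\label{sec:valued}

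A \emph{valued template} is a finite list of cost functions $f:D^m\to\mathbb{Q}\cup\{\infty\}$. Let $\dom f$ be the set of tuples of finite cost. An instance consists of constraints $C=(\bv,f)$, and the goal is to find $h:V\to D$ minimizing $\sum_{(\bv,f)}f(h(\bv))$.

A \emph{family} $g=(g_v)_{v\in V}$ assigns to the variables operations of a common arity $n$. It acts on the tuples of a constraint componentwise. A \emph{fractional polymorphism} of the instance is a probability distribution $\omega$ on $n$-ary families such that
$$\mathop{\mathbb{E}}_{g\sim\omega}f\big(g(\bx^1,\dots,\bx^n)\big)\le\frac1n\sum_{i=1}^nf(\bx^i)$$
for every constraint $(\bv,f)$ and all $\bx^1,\dots,\bx^n\in\dom f$. A family is \emph{supported} if it has positive probability in some fractional polymorphism.

\begin{definition}
A \emph{valued prototype} over $\cB$ is a map $\chi:V\to\cB$ such that the family $(o_i^{\chi(v)})_{v\in V}$ is supported for every $i\in[k]$.
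\end{definition}

For cost functions with values in $\{0,\infty\}$ this is the previous notion. Valued prototypes also arise as homomorphisms to an induced template. Suppose all $k$ symbols are $n$-ary and carry positive weights with sum one. Let $f^\cB$ consist of the tuples of algebras for which the corresponding distribution on the $k$ operations satisfies the inequality above for $f$. A homomorphism to the structure on $\cB$ with these relations is a valued prototype. For the pairs $(\min,\max)$ of all linear orders, with equal weights, one obtains the permuted submodular instances of~\cite{Schlesinger}. Conservative valued templates were treated in~\cite{TakhanovHybrid}.

\begin{theorem}\label{thm:valued}
Fix a tractable collection $\cB$ and a valued template on $D$. Suppose we are given an instance and coherent lists $L_v\subseteq\cB$, with the promise that some valued prototype respects the lists. Then an assignment of minimum cost can be found in polynomial time.
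\end{theorem}

The proof uses the theorem of Kolmogorov, Krokhin and Rol\'inek~\cite{KKR} to describe the optimal assignments by an ordinary instance with the same prototype. Theorem~\ref{thm:main} then applies to that instance.

\section{Reductions between $\CSP^-_\cB(\bGamma)$ and promise CSPs}\label{sec:pcsp}

Let $\bX\to\bY$ be finite structures of the same signature. In the search version of the \emph{promise CSP}, denoted by $\PCSP(\bX,\bY)$, the input is a structure that has a homomorphism to $\bX$, and the goal is to find a homomorphism to $\bY$. Approximate graph colouring is one example~\cite{BBKO}.

\begin{theorem}\label{thm:pcsp}
For all finite structures $\bX\to\bY$ there is a tractable collection $\cB$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\bGamma$, the problem $\CSP^-_\cB(\bGamma)$ reduces to $\PCSP(\bX,\bY)$ in polynomial time.
\item[(b)] For some $\bGamma$, the problem $\PCSP(\bX,\bY)$ reduces to $\CSP^-_\cB(\bGamma)$ in polynomial time.
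\end{enumerate}
\end{theorem}

The algebras in this collection are not reduced. A version of Theorem~\ref{thm:dich} for all tractable collections would therefore contain a dichotomy for all finite promise CSPs in search form.

\section{Conclusions}

To find a solution, it is enough to know a tractable prototype up to coherent lists. For reduced algebras nothing weaker works for all templates, unless $\mathrm{P}=\mathrm{NP}$.

We leave two questions open. Does Theorem~\ref{thm:main} remain true for a fixed domain when relations of unbounded arity are listed in the input, as it does for idempotent algebras~\cite{Bodirsky}? Our relaxation can have exponential size in that setting. Also, is there a dichotomy for collections that are closed under permutations of $D$, like the one of Green and Cohen, but need not be reduced?

\appendix

\section{Proofs for Section~\ref{sec:valued}}

We may assume that every variable occurs in a constraint. We may also assume that no scope repeats a variable, since identifying arguments of a cost function keeps all fractional polymorphisms.

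Let $I$ be the ordinary instance with the relations $\dom f$. Let $\bar D_v$ be the set of values that $v$ takes in the solutions of $I$. For sets $X_v\subseteq D$, let $\LP(X)$ be the following linear program. Its unknowns are a distribution $\mu_v$ on $X_v$ for each variable and a distribution $\mu_C$ on $\dom f$ for each constraint $C=(\bv,f)$. The $j$th marginal of $\mu_C$ must equal $\mu_{v_j}$. The objective is to minimize $\sum_C\mathbb{E}_{\mu_C}f$.

\begin{proposition}[\cite{KKR}]\label{prop:kkr}
If the cost functions of an instance over a finite domain have a common single-sorted fractional polymorphism consisting of cyclic operations, then the value of $\LP(\bar D)$ equals the minimum cost.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:valued}]
Let $\chi$ be the promised valued prototype. Projections are supported, by the uniform distribution on them. A superposition of supported families is supported, as one sees by drawing the outer and the inner families independently. So $t^\chi=(t^{\chi(v)})_v$ is supported for every term $t$. Every supported family preserves the constraints of $I$, and hence the sets $\bar D_v$.

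\paragraph{Step 1: $\LP(\bar D)$ is exact.}
We use the usual symmetrization argument~\cite{KO,KKR}. Let $c$ be a common cyclic term of $\cB$, of arity $p$. Let $\omega$ be a fractional polymorphism in which $c^\chi$ has positive probability. Start with the tuple $(h_1,\dots,h_p)$ of the $p$-ary projections. In each round, draw $g\sim\omega$ and simultaneously replace every $h_i$ by $g(h_i,h_{i+1},\dots,h_{i-1})$, with indices modulo $p$.

After any number of rounds, the distribution of $h_i$ for a uniformly random $i$ is a fractional polymorphism. The identity $h_i(\tau\bx)=h_{i+1}(\bx)$ holds throughout. Once $c^\chi$ has been drawn, all $h_i$ are equal and stay equal, so they are cyclic. A limit point of these distributions is thus a fractional polymorphism consisting of cyclic families.

Now regard the instance as one over the single domain $(V\times D)\cup\{\bot\}$. Give each constraint its own cost function, which is infinite unless its $j$th argument lies in $\{v_j\}\times D$ for all $j$. A cyclic family extends to a cyclic operation on this domain, with value $\bot$ unless all arguments lie in one set $\{v\}\times D$. Proposition~\ref{prop:kkr} now shows that the value of $\LP(\bar D)$ is the minimum cost.

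\paragraph{Step 2: a computable substitute for $\bar D$.}
In polynomial time we compute
$$D'_v=\{a\in D\mid F(I[v=a])\text{ has a solution}\}.$$
Let $s$ be a common Siggers term of $\cB$, let $t=s^\circ$, and let the term $e$ be the diagonal of $t$. We claim:
\begin{enumerate}
\item[(i)] $\bar D_v\subseteq D'_v$;
\item[(ii)] every supported family $g$ preserves the sets $D'_v$;
\item[(iii)] $e^{\chi(v)}(D'_v)\subseteq\bar D_v$.
\end{enumerate}
Claim (i) is immediate. For (ii), let $a_1,\dots,a_n\in D'_v$ and $b=g_v(a_1,\dots,a_n)$. Apply Lemma~\ref{lem:round} to the instances $J_i=I[v=a_i]$ and $J'=F(I[v=b])$, with the maps $g_w$, $w\in V$. It gives $b\in D'_v$.

For (iii), let $a\in D'_v$. Let $J'$ be the restriction of $I$ in which $v$ has the domain $\{e^{\chi(v)}(a)\}$ and every other variable $w$ has the domain $e^{\chi(w)}(D)$. By~\eqref{eq:Us}, the operations $t^{\chi(w)}$ make these domains algebras in $\cV$ and make the relations subuniverses. Apply Lemma~\ref{lem:round} to $J_1=I[v=a]$ and $J'$, with the maps $e^{\chi(w)}$. It gives a solution of $I$ in which $v$ takes the value $e^{\chi(v)}(a)$.

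If some $D'_v$ is empty, then by (i) every assignment has infinite cost, and we stop. Otherwise the minimum cost is finite by (iii).

\paragraph{Step 3: $\LP(D')$ is exact.}
Let $\mu$ be feasible for $\LP(D')$ and let $\omega$ be an $n$-ary fractional polymorphism. Define $\omega\mu$ at each variable and each constraint as the distribution of $g(\bx^1,\dots,\bx^n)$, where $g\sim\omega$ and the $\bx^i$ are drawn from $\mu$, all independently. By (ii), $\omega\mu$ is feasible. Its cost is at most that of $\mu$.

Let $\nu$ be a unary fractional polymorphism in which $e^\chi$ has probability $\varepsilon>0$. By (iii), drawing $e^\chi$ moves a value into $\bar D_v$, and later draws keep it there. So $\nu^r\mu$ puts mass at most $(1-\varepsilon)^r$ outside $\bar D_v$ at each $v$. A limit point as $r\to\infty$ is feasible for $\LP(\bar D)$ and costs no more than $\mu$. With (i) and Step~1, this shows that the value of $\LP(D')$ is the minimum cost.

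\paragraph{Step 4: an ordinary instance.}
Compute an optimal solution $\mu^*$ of $\LP(D')$ whose support contains the support of every optimal solution. To do so, maximize each coordinate over the optimal face and average the results. Let $I^*$ be the ordinary instance in which the relation of $C$ is the support of $\mu^*_C$. For an assignment $h$, let $\delta_h$ be the system of point distributions at $h$.

If $h$ has minimum cost, then $\delta_h$ is optimal for $\LP(D')$, so $h$ solves $I^*$. Conversely, let $h$ solve $I^*$. Then $\mu^*+\gamma(\mu^*-\delta_h)$ is feasible for small $\gamma>0$. As $\mu^*$ is optimal, the cost of $h$ is at most that of $\mu^*$. Hence the solutions of $I^*$ are exactly the assignments of minimum cost.

For every fractional polymorphism $\omega$, the solution $\omega\mu^*$ is optimal, so its support lies in that of $\mu^*$. This says that every supported family preserves the constraints of $I^*$. Thus $\chi$ is a prototype of $I^*$ that respects the lists. The relations of $I^*$ have bounded arity, so they belong to a fixed finite template. Theorem~\ref{thm:main} now finds a solution of $I^*$. \qed
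\end{proof}

\section{Proofs for Section~\ref{sec:pcsp}}

Relations that are empty in $\bX$ do not occur in valid inputs and can be dropped. Replace the remaining relations of each structure by their Cartesian product, with the whole domain as an extra first factor. This gives an equivalent problem: in one direction we split constraints, and in the other we pad them with fresh variables. So we may assume that $\bX=(X,r)$ and $\bY=(Y,r')$ have a single $m$-ary relation, and that the first projection of $r$ is all of $X$. A \emph{polymorphism} here is a homomorphism $\bX^H\to\bY$, for a finite nonempty set $H$.

\paragraph{The collection.}
Let $Z=X\cup Y$, and let $D$ be the disjoint union of $Z^m\times\{0,1\}$, $r'$ and $\{0,1\}$. Call the elements of the first part \emph{open} and the others \emph{closed}. Define an algebra $\bbD$ on $D$. It has a binary operation $\tilde b$ for every binary operation $b$ on $Z$, and a unary operation $\cl$. On open arguments,
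$$\tilde b\big((\bz,\epsilon),(\bz',\epsilon')\big)=\big(b(\bz,\bz'),\epsilon\big),\qquad
\cl(\bz,\epsilon)=\begin{cases}\bz&\text{if }\bz\in r',\\ \epsilon&\text{otherwise.}\end{cases}$$
If some argument is closed, each operation returns its first closed argument.

Put $A=r\times\{0,1\}$. For $a\in A$, let $\bbD_a$ be $\bbD$ with one more unary operation, which is constantly $a$. The collection $\cB=\{\bbD_a\mid a\in A\}$ is tractable, because a constant term is Siggers.

\paragraph{Term operations.}
For a finite nonempty set $H$, let $\cM(H)$ be the set of functions $A^H\to D$ that are restrictions of term operations of $\bbD$. Write $\alpha\in A^H$ as $\alpha(\theta)=(\bz_\theta,\epsilon_\theta)$. For $g:X^H\to Z$ and $\eta\in H$, put
$$[g,\eta](\alpha)=\big(g((\bz_\theta)_{\theta\in H}),\ \epsilon_\eta\big),$$
where $g$ is applied componentwise.

We claim that $\cM(H)$ consists exactly of the functions $[g,\eta]$ and $\cl\circ[g,\eta]$. These functions include the projections. They are closed under the operations of $\bbD$, since each is either open everywhere or closed everywhere. Conversely, every operation on $Z$ is a composition of binary ones~\cite{Sierpinski}, so each $g$ occurs with some $\eta'$. If $b$ is the second projection, applying $\tilde b$ to the $\eta$th projection and $[g,\eta']$ gives $[g,\eta]$. This proves the claim.

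Call $G\in\cM(H)$ \emph{good} if all its values lie in the part $r'$ of $D$. The good functions are exactly the functions
$$\hat g(\alpha)=g((\bz_\theta)_{\theta\in H}),\qquad g\text{ a polymorphism}.$$
A function that is not good depends on exactly one of the bits $\epsilon_\theta$, namely on $\epsilon_\eta$. We call $\eta$ its \emph{mark}.

Let $\pi:H\to H'$ and $G'(\beta)=G(\beta\circ\pi)$. If $G'$ is not good, then $G$ is not good, since the values of $G'$ are values of $G$. In that case $\pi$ sends the mark of $G$ to the mark of $G'$.

\begin{proof}[of Theorem~\ref{thm:pcsp}]
(a) We use the standard reduction through polymorphisms~\cite{BBKO}. Let $\bR$ have a prototype $v\mapsto\bbD_{a_v}$. If some constraint has an empty relation, there is no solution. Otherwise each constraint relation $\varrho$ is a subuniverse of a power of $\bbD$. Applying the constant operations shows that $v\mapsto a_v$ is a solution.

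For a constraint $C=(\bv,\varrho)$, let $P_C$ be the set of tuples of $\varrho$ with all entries in $A$, and let $\pr_j:P_C\to A$ be the projections. Take a copy of $\bX^A$ for every variable and a copy of $\bX^{P_C}$ for every constraint. Identify each element $\xi$ of the copy for $v_j$ with the element $\xi\circ\pr_j$ of the copy for $C$. Evaluation at the solution $v\mapsto a_v$ is a homomorphism from the resulting structure to $\bX$.

A homomorphism from this structure to $\bY$ gives polymorphisms $g_v$ and $g_C$ with $g_{v_j}(\xi)=g_C(\xi\circ\pr_j)$. Put $h(v)=\hat g_v(\mathrm{id}_A)$. Then $h(v_j)=\hat g_C(\pr_j)$. Since $\hat g_C\in\cM(P_C)$, the tuple $h(\bv)$ is obtained from the tuples of $P_C$ by a term operation of $\bbD$. So $h(\bv)\in\varrho$, and $h$ is a solution.

\medskip
(b) We encode an input by its partial solutions, as in~\cite{BKgap}. Let $\bGamma$ consist of equality and the sets $\cM([n])$ for $n\le|X|^{2m}$, viewed as relations with coordinates indexed by $A^n$.

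Let $\mathbf{I}$ be an input with a homomorphism $h_0:\mathbf{I}\to\bX$. For every nonempty set $Q$ of at most $2m$ variables, let $H_Q$ be the set of homomorphisms to $\bX$ from the substructure induced on $Q$. Introduce variables $(Q,\alpha)$ for $\alpha\in A^{H_Q}$, and require the tuple $((Q,\alpha))_\alpha$ to lie in $\cM(H_Q)$. For $\emptyset\ne Q'\subseteq Q$, let $\pi:H_Q\to H_{Q'}$ be restriction, and require $(Q',\beta)=(Q,\beta\circ\pi)$ for all $\beta\in A^{H_{Q'}}$.

The assignment $(Q,\alpha)\mapsto\alpha(h_0|_Q)$ is a solution with values in $A$, and all relations are subuniverses of powers of $\bbD$. So the corresponding algebras $\bbD_a$ form a prototype. The oracle therefore returns a solution, that is, compatible functions $G_Q\in\cM(H_Q)$. There are two cases.

Suppose first that $G_{Q_0}$ is not good for some $Q_0$ with $|Q_0|\le m$. Then for every $Q\supseteq Q_0$ the function $G_Q$ is not good, and the marks $\eta_Q\in H_Q$ of these functions agree under restriction. Put $h(v)=\eta_{Q_0\cup\{v\}}(v)$. On the set $Q$ of variables of any constraint, $h$ agrees with $\eta_{Q_0\cup Q}$. So $h$ is a homomorphism to $\bX$, and we compose it with a fixed homomorphism $\bX\to\bY$.

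Suppose now that $G_Q=\hat g_Q$ is good whenever $|Q|\le m$. For each $x\in X$ fix a tuple $\bz(x)\in r$ with first entry $x$. For $v\in Q$, define $\alpha_{Q,v}\in A^{H_Q}$ by $\alpha_{Q,v}(\theta)=(\bz(\theta(v)),0)$. The equality constraints show that $G_Q(\alpha_{Q,v})$ does not depend on $Q$. Let $h(v)$ be its first entry, so that
$$h(v)=g_Q\big((\theta(v))_{\theta\in H_Q}\big).$$
If $Q$ is the set of variables of a constraint with scope $\bv$, then $\theta(\bv)\in r$ for all $\theta\in H_Q$. Since $g_Q$ is a polymorphism, $h(\bv)\in r'$. Thus $h$ is a homomorphism to $\bY$. \qed
\end{proof}

\end{document}
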